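\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact Rosenthal and Khintchine inequalities\\ in Schatten classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $2<p\le3$, the noncommutative Rosenthal inequality for sums of independent zero-mean random matrices is proved with coefficient $1$ in front of each of its three terms, and this bound is shown to be exact. The best constant in the upper noncommutative Khintchine inequality, with Rademacher or real Gaussian coefficients, is found for all real $p\in(2,3]\cup[4,\infty)$. It is $2^{1/p}$ in the first range and the $L^p$ norm of a standard normal variable in the second. For complex Gaussian coefficients, the best constant is found for $2<p\le6$.
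\end{abstract}

\section{Introduction, summary, and discussion}\label{intro}

Fix a real $p>2$, and write $\|A\|_p:=(\tr(A^*A)^{p/2})^{1/p}$ for the Schatten norm of a complex matrix $A$. Suppose that $S=X_1+\dots+X_n$, where the $X_i$ are independent random matrices of a common, possibly rectangular, size, with $\E X_i=0$ and $\E\|X_i\|_p^p<\infty$. The row, column, and diagonal characteristics of the sum are
\begin{gather*}
R_p:=\tr\Big(\sum\E X_iX_i^*\Big)^{p/2},\qquad
C_p:=\tr\Big(\sum\E X_i^*X_i\Big)^{p/2},\\
D_p:=\sum\E\|X_i\|_p^p .
\end{gather*}
Below, $Z$ is a standard normal random variable (r.v.), and $\zeta$ is a standard complex normal r.v., so that $\E|\zeta|^p=\Gamma(1+p/2)$.

The first result is an exact Rosenthal inequality for matrices.

\begin{theorem}\label{th:R}
If $2<p\le3$, then
\begin{equation}\label{eq:R}
\E\|S\|_p^p\le R_p+C_p+D_p .
\end{equation}
This bound is exact: for any positive $\alpha,\beta,\delta$, the supremum of $\E\|S\|_p^p$ over all $n$, all matrix sizes, and all $X_i$ with $R_p\le\alpha$, $C_p\le\beta$, $D_p\le\delta$ equals $\alpha+\beta+\delta$.
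\end{theorem}

For real-valued summands one has $R_p=C_p=\sigma^p$, where $\sigma^2=\E S^2$. In that case the exact form of Rosenthal's inequality \cite{rosenthal} for $2<p\le3$ is
\begin{equation}\label{eq:scalar}
\E|S|^p\le\sigma^p\E|Z|^p+D_p ;
\end{equation}
see Pinelis \cite{pin13,pin15} and Tyurin \cite{tyurin}. Larger exponents are treated in \cite{pin15,completion}. For matrices, \eqref{eq:R} with an additional factor depending on $p$ is due to Junge and Xu \cite{JX1,JX2}, and the order of such factors for large $p$ is studied in \cite{JZ,JOWZ}. Since $\E|Z|^p<2$ for $2<p\le3$, Theorem~\ref{th:R} shows that the Gaussian coefficient in \eqref{eq:scalar} does not carry over to matrices.

One is thus led to ask for which $p$ it does carry over. The basic case is $X_i=\xi_iA_i$, with nonrandom matrices $A_i$ and independent copies $\xi_i$ of a scalar r.v.\ $\xi$. Let $B_p(\xi)$ be the least constant, valid for all $n$ and all matrix sizes, in the noncommutative Khintchine inequality of Lust-Piquard \cite{LP}:
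\begin{equation*}
\Big(\E\Big\|\sum\xi_iA_i\Big\|_p^p\Big)^{1/p}\le B_p(\xi)
\max\Big\{\Big\|\Big(\sum A_iA_i^*\Big)^{1/2}\Big\|_p,\Big\|\Big(\sum A_i^*A_i\Big)^{1/2}\Big\|_p\Big\}.
\end{equation*}

\begin{theorem}\label{th:K}
Let $X_i=\xi_iA_i$, where $\xi$ is either a Rademacher r.v.\ or $Z$. If $p\in(2,3]\cup[4,\infty)$, then
\begin{equation}\label{eq:K}
\E\|S\|_p^p\le\max\{2,\E|Z|^p\}\,\frac{R_p+C_p}2
\end{equation}
and
\begin{equation*}
B_p(\xi)=\begin{cases}2^{1/p}&\text{if }2<p\le3,\\ (\E|Z|^p)^{1/p}&\text{if }p\ge4.\end{cases}
\end{equation*}
If $3<p<4$, then $\max\{2,\E|Z|^p\}\le B_p(\xi)^p\le p-1$.
\end{theorem}

\begin{theorem}\label{th:C}
Let $X_i=\xi_iA_i$ with $\xi=\zeta$. If $2<p\le6$, then
\begin{equation*}
\E\|S\|_p^p\le\max\{2,\E|\zeta|^p\}\,\frac{R_p+C_p}2
\quad\text{and}\quad B_p(\zeta)^p=\max\{2,\E|\zeta|^p\}.
\end{equation*}
\end{theorem}

For scalar Rademacher sums, the best constant is $(\E|Z|^p)^{1/p}$ for every $p\ge2$, by Haagerup \cite{haagerup}. For matrices, Buchholz \cite{buch01,buch05} found the best constants when $p$ is an even integer, by expanding the moment as a sum over pairings. These appear to be the only exponents $p>2$ for which the constants were known. The bound $\sqrt{p-1}$ for real $p\ge3$ is given in \cite{MJCFT}, and best constants in the lower inequality for $p=1$ are studied by Haagerup and Musat \cite{HM}. Note the discontinuity at $p=2$: the best constant there is $1$, whereas $B_p(\xi)\to\sqrt2$ as $p\downarrow2$.

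Theorem~\ref{th:K} determines how small the variance coefficient in the matrix Rosenthal inequality can be for $p\ge4$.

\begin{corollary}\label{cor:}
Let $p\ge4$ and $K>\E|Z|^p$. There is a finite $c$, depending only on $p$ and $K$, such that
\begin{equation}\label{eq:cor}
\E\|S\|_p^p\le K\,\frac{R_p+C_p}2+c\,D_p
\end{equation}
for all independent zero-mean random matrices $X_i$. No such $c$ exists if $K<\E|Z|^p$.
\end{corollary}

Two ranges are not settled here: $3<p<4$ for real coefficients, and non-even $p>6$ for complex ones. A natural guess is that the same maxima give the answer there. In the real case the extremal configuration would then change at the root $p\approx3.38$ of $\E|Z|^p=2$.

The proof of Theorem~\ref{th:R} carries the Taylor estimate behind \eqref{eq:scalar} over to matrices by a theorem of Hein\"avaara \cite{hein}. Tropp \cite{tropp} makes a related use of Stahl's theorem in Lindeberg's method. The Khintchine bounds start from integration by parts and an estimate of divided differences, as in \cite{MJCFT}. This leaves the variance matrix inside the trace as a weight, and removing the weight by H\"older's inequality loses the exact constant. Here the weighted trace is instead realized as a derivative along a path of matrices.

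For $p\ge6$ the path is additive (Lemma~\ref{lem:6}). For $4\le p\le6$ it is multiplicative, and it yields a comparison of logarithmic determinants for complex Gaussian series (Lemma~\ref{lem:logdet}). The latter path is a version of the continuous operator scaling used, for another purpose, in \cite{KLLR}. The passage from complex to real coefficients (Lemma~\ref{lem:circle}) borrows its test function from the Killip--Simon sum rule for Jacobi matrices \cite{KS,DKS}.

\section{Proofs}\label{proofs}

Put $r:=p/2$, $x_+:=\max\{0,x\}$, and $\phi(x):=x|x|^{p-2}$.

It is enough to prove the upper bounds for Hermitian $X_i$ (Hermitian $A_i$ in Theorems~\ref{th:K} and~\ref{th:C}). Indeed, the Hermitian matrix
$\hat A:=\big(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\big)$
satisfies $\|\hat A\|_p^p=2\|A\|_p^p$ and $\hat A^2=\diag(AA^*,A^*A)$. So, replacing $X_i$ by $\hat X_i$ doubles each of $\E\|S\|_p^p$, $R_p+C_p$, and $D_p$. In Theorem~\ref{th:C}, replace $A_i$ by $\hat A_i$. The off-diagonal blocks of $\sum\zeta_i\hat A_i$ are distributed as $S$ and $S^*$, and the same doubling occurs. In the Hermitian case,
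\begin{equation*}
R_p=C_p=\tr V^r,\quad\text{where }V:=\sum\E X_i^2\ \text{ or }\ V:=\sum A_i^2,\text{ respectively.}
\end{equation*}

A few standard facts will be used; see e.g.\ \cite{bhatia}. If $f$ is convex, then so is $H\mapsto\tr f(H)$ on Hermitian matrices. If $f\in C^1$, then the derivative of this map in a direction $X$ is $\tr Xf'(H)$. For $h\in C^1$, let $h[\la,\mu]:=(h(\la)-h(\mu))/(\la-\mu)$, with $h[\la,\la]:=h'(\la)$. If $H$ has eigenvalues $\la_j$ and orthonormal eigenvectors $u_j$, and $X$ is Hermitian, then the Daleckii--Krein formula gives
\begin{equation}\label{eq:DK}
\frac d{dt}\Big|_{t=0}\tr Xh(H+tX)=\sum_{j,k}h[\la_j,\la_k]\,|u_j^*Xu_k|^2 .
\end{equation}
For an integrable positive semidefinite random matrix $W$, the operator Jensen inequality gives
\begin{equation}\label{eq:jensen}
\E W^\theta\le(\E W)^\theta\ \ (0<\theta\le1),\qquad \E(I+W)^{-1}\ge(I+\E W)^{-1}.
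\end{equation}

Suppose next that
\begin{equation}\label{eq:hm}
h[\la,\mu]\le\tfrac12\big(m(\la)+m(\mu)\big)\quad\text{for all real }\la,\mu .
\end{equation}
Let $\tilde H$ be a second Hermitian matrix, with eigenvalues $\mu_k$ and orthonormal eigenvectors $w_k$. By Parseval's identity,
\begin{equation}\label{eq:kernel}
\sum_{j,k}h[\la_j,\mu_k]\,|u_j^*Xw_k|^2\le\tfrac12\tr X^2\big(m(H)+m(\tilde H)\big).
\end{equation}
If $h'$ is convex, then \eqref{eq:hm} holds with $m=h'$. Also,
\begin{equation}\label{eq:phi}
\text{\eqref{eq:hm} holds with $h=\phi$ and $m(x)=\max\{2,p-1\}\,|x|^{p-2}$.}
\end{equation}
For $p\ge3$ this follows because $\phi'$ is convex. Let $q:=p-2\in(0,1]$. If $\la\mu\le0$, then $\phi[\la,\mu]\le\max\{|\la|^q,|\mu|^q\}$. If $\la>\mu>0$, then, by concavity,
\[
\phi[\la,\mu]=\la^q+\mu\,\frac{\la^q-\mu^q}{\la-\mu}\le\la^q+q\mu^q .
\]
Symmetry and continuity now give \eqref{eq:phi}.

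The last tool is the case $f=|\cdot|^p$ of \cite[Theorem~1.3]{hein}, with the measure there multiplied by $p(p+1)$.

\begin{theoremA}[Hein\"avaara]
For any Hermitian matrices $H$ and $X$ of the same size, there is a positive measure $\nu$ on $\R^2$ such that
\[
\|sH+tX\|_p^p=\int|sa+tb|^p\,\nu(da,db)\quad\text{for all real }s,t.
\]
\end{theoremA}

Take $s=1$ and differentiate once and twice at $t=0$. This is permitted, since $|a|^p+|b|^p$ is $\nu$-integrable. By \eqref{eq:DK},
\begin{equation}\label{eq:nu}
\begin{aligned}
\int\phi(a)b\,d\nu&=\tr X\phi(H),\\
\binom p2\int|a|^{p-2}b^2\,d\nu&=q_H(X):=\frac p2\sum_{j,k}\phi[\la_j,\la_k]\,|u_j^*Xu_k|^2 .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:R}]
As $0<p-2\le1$, one has $|a+tb|^{p-2}\le|a|^{p-2}+|tb|^{p-2}$. Taylor's formula with the integral remainder therefore gives
\begin{equation}\label{eq:taylor}
|a+b|^p\le|a|^p+p\,\phi(a)b+\binom p2|a|^{p-2}b^2+|b|^p .
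\end{equation}
Integrate this against $\nu$. By \eqref{eq:nu}, \eqref{eq:kernel}, and \eqref{eq:phi}, for all Hermitian $H$ and $X$,
\begin{equation}\label{eq:step}
\|H+X\|_p^p\le\|H\|_p^p+p\tr X\phi(H)+p\tr X^2|H|^{p-2}+\|X\|_p^p .
\end{equation}

Let the $X_i$ be Hermitian, and put $S_i:=X_1+\dots+X_i$ and $V_i:=\E S_i^2$, with $S_0=V_0=0$. Then $\E X_i^2=V_i-V_{i-1}$. By \eqref{eq:jensen}, $\E|S_{i-1}|^{p-2}\le V_{i-1}^{r-1}$. Apply \eqref{eq:step} to $H=S_{i-1}$ and $X=X_i$, and use independence:
\begin{align*}
\E\|S_i\|_p^p-\E\|S_{i-1}\|_p^p-\E\|X_i\|_p^p
&\le2r\tr(V_i-V_{i-1})V_{i-1}^{r-1}\\
&\le2\big(\tr V_i^r-\tr V_{i-1}^r\big).
\end{align*}
The last step uses the convexity of $H\mapsto\tr|H|^r$. Summation gives $\E\|S\|_p^p\le2\tr V^r+D_p$, which is \eqref{eq:R}.

For the exactness, let $\vp_1,\dots,\vp_N$ be independent Rademacher r.v.'s, and let $e_1,\dots,e_N$ be the standard basis columns of $\R^N$. Put $\eta:=N^{1-r}$, and consider three sums.
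\begin{itemize}
\item For the columns $X_i=\alpha^{1/p}N^{-1/2}\vp_ie_i$, one has $\E\|S\|_p^p=\alpha$ and $(R_p,C_p,D_p)=\alpha(\eta,1,\eta)$.
\item For their transposes, $\E\|S\|_p^p=\alpha$ and $(R_p,C_p,D_p)=\alpha(1,\eta,\eta)$.
\item For a single scalar summand equal to $\pm(\delta N)^{1/p}$ with probability $1/(2N)$ each, and to $0$ otherwise, $\E|S|^p=\delta$ and $(R_p,C_p,D_p)=\delta(\eta,\eta,1)$.
\end{itemize}
Take the first sum with $\beta$ in place of $\alpha$, and put independent versions of the three sums in disjoint diagonal blocks. All four quantities add over the blocks. So $\E\|S\|_p^p=\alpha+\beta+\delta$, while $(R_p,C_p,D_p)\to(\alpha,\beta,\delta)$ as $N\to\infty$. Multiplying the summands by a factor tending to $1$ makes them satisfy the constraints.
\end{proof}

The case $p\ge4$ of Theorem~\ref{th:K} rests on three lemmas. In them the $A_i$ are Hermitian, $V=\sum A_i^2$, and
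\[
G:=\sum Z_iA_i,\qquad Y:=\sum\zeta_iA_i,
\]
with independent copies $Z_i$ of $Z$ and $\zeta_i$ of $\zeta$. All functions of Gaussian variables that are differentiated below have polynomially bounded derivatives, locally uniformly in the parameters. This justifies the integrations by parts and the differentiations under $\E$.

Suppose that $h$ and $m$ satisfy \eqref{eq:hm}, with $h'$ and $m$ continuous and of polynomial growth. Gaussian integration by parts in each $Z_i$, together with \eqref{eq:DK} and \eqref{eq:kernel}, shows that
\begin{equation}\label{eq:stein}
\E\tr Gh(G+H)\le\E\tr Vm(G+H)
\end{equation}
for every nonrandom Hermitian $H$.

\begin{lemma}\label{lem:6}
If $p\ge6$, then $\E\|G\|_p^p\le\E|Z|^p\tr V^r$.
\end{lemma}

\begin{proof}
For real $z$, let
\[
g(z):=\int_0^\infty(z-s)_+^r\,s^re^{-2s}\,ds,\qquad f:=g+g' .
\]
The function $g$ is of class $C^2$ and vanishes on $(-\infty,0]$. Since $r-2\ge1$, its second derivative is convex.

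The Laplace transform of $g$ at $\la>0$ is $\Gamma(r+1)^2(\la^2+2\la)^{-r-1}$, and so that of $g''+2g'$ is $\Gamma(r+1)^2(\la^2+2\la)^{-r}$. Differentiating the latter in $\la$ shows that $z(g''+2g')=p(g'+g)$. Equivalently,
\begin{equation}\label{eq:ode}
zf'(z)-pf(z)=-zg'(z)\quad\text{for all real }z.
\end{equation}

For $y>0$, put
\[
M:=yG+y^2V,\qquad\Theta(y):=y^{-p}\E\tr f(M).
\]
Then $y\,dM/dy=M+y^2V$. By \eqref{eq:ode},
\begin{align*}
y^{p+1}\Theta'(y)&=\E\tr\big[Mf'(M)-pf(M)+y^2Vf'(M)\big]\\
&=\E\tr\big[-Mg'(M)+y^2Vg'(M)+y^2Vg''(M)\big]\\
&=\E\tr\big[y^2Vg''(M)-yGg'(M)\big].
\end{align*}
This is nonnegative by \eqref{eq:stein}, applied to the series $yG$ with $H=y^2V$, $h=g'$, and $m=g''$. Hence $\Theta$ is nondecreasing.

From the definition of $g$,
\[
f(z)\sim\frac{\Gamma(r+1)^2}{\Gamma(p+1)}\,z^p\ \ (z\downarrow0),\qquad
f(z)\sim\frac{\Gamma(r+1)}{2^{r+1}}\,z^r\ \ (z\to\infty).
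\]
In particular, $0\le f(z)\le\mathrm{const}\cdot\min\{z_+^p,z_+^r\}$. Also, $M/y\to G$ as $y\downarrow0$, and $M/y^2\to V$ as $y\to\infty$. By the continuity of eigenvalues and dominated convergence, the inequality $\Theta(0+)\le\Theta(\infty)$ reads
\[
\frac{\Gamma(r+1)^2}{\Gamma(p+1)}\,\E\tr G_+^p\le\frac{\Gamma(r+1)}{2^{r+1}}\tr V^r .
\]
Finally, $\E\|G\|_p^p=2\E\tr G_+^p$ by symmetry, and $\E|Z|^p=\Gamma(p+1)/(2^r\Gamma(r+1))$.
\end{proof}

\begin{lemma}\label{lem:logdet}
One has
\begin{equation}\label{eq:logdet}
\E\tr\ln(I+YY^*)\le\E\tr\ln(I+|\zeta|^2V).
\end{equation}
Consequently, $\E\|Y\|_p^p\le\E|\zeta|^p\tr V^r$ if $4\le p\le6$.
\end{lemma}

\begin{proof}
\emph{Step 1: integration by parts.}
For $t\ge0$, let
\[
P_t:=(I+tYY^*)^{-1},\qquad Q_t:=(I+tY^*Y)^{-1}=I-tY^*P_tY .
\]
Since $\partial Y/\partial\bar\zeta_i=0$ and $\partial Y^*/\partial\bar\zeta_i=A_i$,
\[
\frac{\partial}{\partial\bar\zeta_i}(Y^*P_t)=A_iP_t-tY^*P_tYA_iP_t=Q_tA_iP_t .
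\]
The identity $\E\zeta_i\Psi=\E\,\partial\Psi/\partial\bar\zeta_i$, used with $\Psi=\tr A_iY^*P_t$, gives
\begin{equation}\label{eq:cibp}
\E\tr YY^*P_t=\sum_i\E\tr A_iQ_tA_iP_t .
\end{equation}
Now $\tr A_iQ_tA_iP_t\le\frac12\|Q_tA_i\|_2^2+\frac12\|A_iP_t\|_2^2$, so that
\[
\E\tr YY^*P_t\le\tfrac12\E\tr V(P_t^2+Q_t^2).
\]
Integrate over $t\in[0,1]$, using $\int_0^1\frac{x\,dt}{1+tx}=\ln(1+x)$ and $\int_0^1\frac{dt}{(1+tx)^2}=\frac1{1+x}$. The result is
\begin{equation}\label{eq:L}
\E\tr\ln(I+YY^*)\le\tfrac12\E\tr V(P_1+Q_1).
\end{equation}

\emph{Step 2: a flow of the coefficients.}
Let the Hermitian matrices $A_i=A_i(s)$ evolve from their given values at $s=0$ according to
\[
A_i'=-\tfrac14(VA_i+A_iV),\qquad V=V(s):=\sum A_i(s)^2 .
\]
Then
\begin{equation}\label{eq:V'}
V'=-\tfrac12\Big(V^2+\sum A_iVA_i\Big).
\end{equation}
In particular, $\tr V=\sum\|A_i\|_2^2$ has derivative $-\tr V^2\le0$. So the solution is bounded and exists for all $s\ge0$.

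Let $L(s)$ denote the left-hand side of \eqref{eq:L} at time $s$; note that $0\le L(s)\le\tr V(0)$. As $Y'=-\frac14(VY+YV)$,
\[
L'=2\operatorname{Re}\E\tr P_1Y'Y^*=-\tfrac12\E\tr V\big((I-P_1)+(I-Q_1)\big).
\]
Thus \eqref{eq:L}, applied at time $s$, says that $L\le L'+\tr V$. Multiplying by $e^{-s}$ and integrating, one gets
\begin{equation}\label{eq:L0}
L(0)\le\int_0^\infty e^{-s}\tr V(s)\,ds=\int_0^\infty e^{-T}\int_0^T\tr V(s)\,ds\,dT .
\end{equation}

\emph{Step 3: decay of the variance.}
Fix $T>0$, and for $0\le s\le T$ put
\[
J(s):=\int_0^s\tr V(u)\,du+\tr\ln\big(I+(T-s)V(s)\big).
\]
Write $\theta:=T-s$. By \eqref{eq:V'},
\begin{align*}
J'(s)&=\tr V+\tr(I+\theta V)^{-1}(\theta V'-V)\\
&=\frac\theta2\tr(I+\theta V)^{-1}\Big(V^2-\sum A_iVA_i\Big).
\end{align*}
Choose an orthonormal basis in which $V(s)=\diag(v_j)$, and let $b_{jk}:=\sum_i|(A_i)_{jk}|^2$. Then $b_{jk}=b_{kj}$ and $\sum_kb_{jk}=v_j$. Hence
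\[
J'(s)=\frac\theta2\sum_{j,k}b_{jk}\,\frac{v_j-v_k}{1+\theta v_j}
=-\frac{\theta^2}4\sum_{j,k}\frac{b_{jk}(v_j-v_k)^2}{(1+\theta v_j)(1+\theta v_k)}\le0 .
\]
So $\int_0^T\tr V(s)\,ds=J(T)\le J(0)=\tr\ln(I+TV(0))$. Since $|\zeta|^2$ has the density $e^{-T}$, \eqref{eq:logdet} follows from \eqref{eq:L0}.

\emph{Step 4: moments.}
Return to the original $A_i$. By Wick's formula,
\[
\E\tr YY^*=\tr V,\qquad
\E\tr(YY^*)^2=\sum_{i,j}\tr(A_i^2A_j^2+A_iA_j^2A_i)=2\tr V^2 .
\]
These values equal $\E\tr(|\zeta|^2V)$ and $\E\tr(|\zeta|^2V)^2$. Let $\psi(x):=\ln(1+x)-x+x^2/2$, which is positive for $x>0$. Then \eqref{eq:logdet} for the matrices $\sqrt t\,A_i$ gives
\[
\E\tr\psi(tYY^*)\le\E\tr\psi(t|\zeta|^2V)\quad\text{for all }t>0.
\]
If $2<r<3$, then $\int_0^\infty\psi(tx)\,t^{-r-1}dt$ is a finite positive constant multiple of $x^r$. This proves the moment bound for $4<p<6$. The endpoints follow by continuity in $p$.
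\end{proof}

\begin{lemma}\label{lem:circle}
Let $\omega$ be uniformly distributed on the unit circle. For any square complex matrix $W$ and any $p>2$,
\[
\E\|\omega W+\bar\omega W^*\|_p^p\le\E|\omega+\bar\omega|^p\,\|W\|_p^p .
\]
\end{lemma}

\begin{proof}
Let $F$ be the even function that vanishes on $[-2,2]$ and equals $\int_2^x\sqrt{u^2-4}\,du$ for $x>2$. It is convex, and $0\le F(x)\le x^2/2$. Let $\rho$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$. The classical formula for its logarithmic potential is
\begin{equation}\label{eq:pot}
F(x)=\frac{x^2}2-1-2\int\ln|x-u|\,\rho(du)\quad\text{for all real }x.
\end{equation}
Put $H:=\omega W+\bar\omega W^*$, and let $s_j$ be the singular values of $W$. It suffices to show that
\begin{equation}\label{eq:F}
\E\tr F(H)\le\sum_j\E F\big(s_j(\omega+\bar\omega)\big).
\end{equation}
Indeed, one can then replace $W$ by $tW$ and integrate against $t^{-p-1}dt$. As $p>2$, the integral $\int_0^\infty F(tx)\,t^{-p-1}dt$ is a finite positive constant multiple of $|x|^p$.

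Suppose first that all $s_j\ge1$. For real $u$, Jensen's formula for the polynomial $z\mapsto\det(z^2W-uzI+W^*)$ gives
\begin{equation}\label{eq:subh}
\E\ln|\det(H-uI)|\ge\ln|\det W^*|=\sum_j\ln s_j .
\end{equation}
Also, $\E\tr H^2=2\sum s_j^2$. So, by \eqref{eq:pot},
\begin{equation}\label{eq:sumrule}
\E\tr F(H)\le\sum_j(s_j^2-1-2\ln s_j).
\end{equation}
If $W$ is a scalar $s\ge1$ and $|u|\le2$, then both zeros of $sz^2-uz+s$ lie on the unit circle. In that case \eqref{eq:subh}, and hence \eqref{eq:sumrule}, is an equality. Therefore the right-hand sides of \eqref{eq:F} and \eqref{eq:sumrule} coincide, which proves \eqref{eq:F} when all $s_j\ge1$.

In general, write $W=U_1\diag(s_j)U_2$ with unitary $U_1,U_2$. Then $W$ is a convex combination of the matrices $U_1\diag(\pm\max\{s_j,1\})U_2$. The left-hand side of \eqref{eq:F} is convex in $W$. The right-hand side does not change when $s_j$ is replaced by $\max\{s_j,1\}$, because $F=0$ on $[-2,2]$. Thus \eqref{eq:F} holds for every $W$.
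\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:K}]
\emph{Gaussian coefficients, $p\ge4$.}
For $p\ge6$, \eqref{eq:K} is Lemma~\ref{lem:6}. Let $4\le p\le6$, and take $\omega$ independent of $\zeta$ and $Y$. Then $(\omega Y+\bar\omega Y^*)/\sqrt2$ is distributed as $G$, and $|\zeta|(\omega+\bar\omega)/\sqrt2$ is distributed as $Z$. By Lemmas~\ref{lem:circle} and~\ref{lem:logdet},
\[
\E\|G\|_p^p\le2^{-r}\E|\omega+\bar\omega|^p\,\E|\zeta|^p\tr V^r=\E|Z|^p\tr V^r .
\]

\emph{Rademacher coefficients, $p\ge4$.}
For real $a$ and $b$, the function $u\mapsto|a+b\sqrt u|^p+|a-b\sqrt u|^p$ has the derivative $\binom p2b^2\int_{-1}^1|a+tb\sqrt u|^{p-2}dt$. This is nondecreasing in $u>0$, because $|\cdot|^{p-2}$ is convex. Jensen's inequality with $u=Z^2$ now gives the familiar comparison $\E|a+\vp b|^p\le\E|a+Zb|^p$ for a Rademacher r.v.\ $\vp$; cf.\ \cite{whittle}. By Theorem~A,
\[
\E\|H+\vp A\|_p^p\le\E\|H+ZA\|_p^p
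\]
for Hermitian $H$ and $A$. Replacing the Rademacher coefficients by Gaussian ones, one at a time, reduces the claim to the previous case.

\emph{The range $2<p<4$.}
For either kind of coefficients,
\begin{equation}\label{eq:low}
\E\|S\|_p^p=\E\tr S\phi(S)\le\max\{2,p-1\}\E\tr V|S|^{p-2}.
\end{equation}
In the Gaussian case this follows from \eqref{eq:stein} and \eqref{eq:phi}. In the Rademacher case, fix $i$ and let $\tilde S:=S-2\xi_iA_i$. Let $(\la_j,u_j)$ and $(\mu_k,w_k)$ be the eigenpairs of $S$ and $\tilde S$. Then
\[
u_j^*\big(\phi(S)-\phi(\tilde S)\big)w_k=2\xi_i\,\phi[\la_j,\mu_k]\,u_j^*A_iw_k .
\]
Since $(\xi_i,S)$ and $(-\xi_i,\tilde S)$ have the same distribution,
\[
\E\xi_i\tr A_i\phi(S)=\tfrac12\E\xi_i\tr A_i\big(\phi(S)-\phi(\tilde S)\big)
=\E\sum_{j,k}\phi[\la_j,\mu_k]\,|u_j^*A_iw_k|^2 .
\]
Using \eqref{eq:kernel} and \eqref{eq:phi}, and summing in $i$, one obtains \eqref{eq:low}. By \eqref{eq:jensen}, $\E|S|^{p-2}\le V^{r-1}$. Hence $\E\|S\|_p^p\le\max\{2,p-1\}\tr V^r$. This gives \eqref{eq:K} for $2<p\le3$ and the upper bound for $3<p<4$.

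\emph{Lower bounds.}
Take the scalars $A_i=n^{-1/2}$. The central limit theorem and Fatou's lemma give $B_p(\xi)^p\ge\E|Z|^p$. Next, let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$, and take
\begin{equation}\label{eq:star}
A_i=n^{-1/2}(e_0e_i^*+e_ie_0^*),\qquad i=1,\dots,n .
\end{equation}
Then $R_p=C_p=1+n^{1-r}\to1$, whereas $\E\|S\|_p^p=2\E\big(\frac1n\sum|\xi_i|^2\big)^r\ge2$. So $B_p(\xi)^p\ge2$ for every $p>2$. It remains to note that $\E|Z|^p<2$ for $2<p\le3$ and $\E|Z|^p\ge3$ for $p\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:C}]
For $4\le p\le6$, the upper bound is contained in Lemma~\ref{lem:logdet}. Let $2<p<4$. Since $0\le P_t\le I$ and $0\le Q_t\le I$, one has $\tr A_i(I-Q_t)A_i(I-P_t)\ge0$. Also, $\E YY^*=\E Y^*Y=V$. So, by \eqref{eq:cibp} and \eqref{eq:jensen},
\[
\E\tr YY^*P_t\ge\E\tr V(P_t+Q_t-I)\ge2\tr V(I+tV)^{-1}-\tr V .
\]
With $\chi_t(x):=x-x/(1+tx)$, this reads $\E\tr\chi_t(YY^*)\le2\tr\chi_t(V)$. For $1<r<2$, the integral $\int_0^\infty\chi_t(x)\,t^{-r}dt$ is a finite positive constant multiple of $x^r$. Hence $\E\|Y\|_p^p\le2\tr V^r$.

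The lower bounds $\E|\zeta|^p$ and $2$ on $B_p(\zeta)^p$ come from a single scalar summand and from \eqref{eq:star}, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:}]
Define $\kappa>1$ by $K=\kappa^r\E|Z|^p$, and let
\[
c:=\sup_{a\in\R}\Big(|a+1|^p-|a|^p-p\,\phi(a)-\kappa\binom p2|a|^{p-2}\Big).
\]
This is finite, because the expression tends to $-\infty$ as $|a|\to\infty$. By homogeneity and by the convexity of $|\cdot|^{p-2}$, respectively, for all real $a$ and $b$,
\begin{gather*}
|a+b|^p\le|a|^p+p\,\phi(a)b+\kappa\binom p2|a|^{p-2}b^2+c|b|^p,\\
\tfrac12\big(|a+b|^p+|a-b|^p\big)\ge|a|^p+\binom p2|a|^{p-2}b^2 .
\end{gather*}

Regard each $X_i$ as a random vector in the real space of Hermitian matrices. Let $G_i$ be a zero-mean Gaussian vector with the same covariance, with all the $X_i$ and $G_i$ independent. Since $q_H$ is a quadratic form, $\E q_H(X_i)=\E q_H(G_i)$. The two scalar inequalities, Theorem~A, \eqref{eq:nu}, and the symmetry of $G_i$ give
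\[
\E\|H+X_i\|_p^p-c\E\|X_i\|_p^p\le\|H\|_p^p+\kappa\E q_H(X_i)\le\E\|H+\sqrt\kappa\,G_i\|_p^p
\]
for every nonrandom Hermitian $H$. Replacing the summands one at a time yields
\begin{equation}\label{eq:lind}
\E\|H+S\|_p^p\le\E\Big\|H+\sqrt\kappa\sum G_i\Big\|_p^p+c\,D_p .
\end{equation}
The matrix $\sum G_i$ is distributed as a finite Gaussian series with Hermitian coefficients whose squares sum to $V$. So \eqref{eq:cor} follows from \eqref{eq:lind} with $H=0$ and Theorem~\ref{th:K}.

Finally, for the scalars $X_i=n^{-1/2}Z_i$ one has $\E|S|^p=\E|Z|^p$, $R_p=C_p=1$, and $D_p\to0$. This rules out $K<\E|Z|^p$.
\end{proof}

\begin{remark*}
By \eqref{eq:taylor}, the derivation of \eqref{eq:lind} also works for $p=3$ with $\kappa=c=1$. This extends to Hermitian matrices the bound on $\E|S-x|^3$ in \cite{pin13}, with the normal r.v.\ replaced by the Gaussian matrix that has the same covariance as $S$.
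\end{remark*}

\end{document}
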